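# What the Learning Rate Anneals in Simple Competitive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Simple competitive learning on the line is studied with $N$ units, slowly vanishing learning rate parameters (VLRPs), and no noise other than that of the inputs. We show that, for large $N$, the function being annealed is $6N$ times a relative entropy. For inputs supported on several intervals, we then find the state selected by the VLRPs $\gamma N/\log n$, together with the exact critical value of $\gamma$. The share of units received by each interval is explicit and does not depend on the probabilities of the intervals. The resulting distortion can exceed the optimum by an arbitrarily large factor.

**Keywords**—Kohonen algorithm, Competitive learning, Vanishing learning rate parameters (VLRPs), Large deviations, Relative entropy, Simulated annealing.

## 1. INTRODUCTION

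Feng and Tirozzi [1] model a learning algorithm by the equation $dX_t=\eta(t)(-\operatorname{grad}U(X_t)\,dt+dB_t)$. They show that suitable VLRPs, asymptotic to $c/\log t$, lead $X_t$ to the global minima of $U$. Their main example is simple competitive learning, also called online $k$-means. This algorithm already has a noise of its own, which comes from sampling the inputs. If the algorithm itself is run with these VLRPs, which function is annealed, and where do the units go?

We answer both questions in dimension one, for a large number of units. Section 2 treats an input density $f$ on one interval. There the $N$ units have the large deviations of $6N/\eta$ independent samples from the density proportional to $f^{1/3}$. Section 3 treats several intervals. An interval can capture a unit from its neighbor only after its own units have withdrawn from a strip as wide as the gap between the two. The entropy of this withdrawal does not involve the probability of the interval. Balancing these entropies across each gap gives the limiting allocation and the critical cooling constant.

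Convergence of the algorithm to stationary points under fast cooling is proved in [2], and the constant rate case is studied in [3]. Schedules of order $1/\log t$ for on-line learning were derived by Heskes, Slijpen and Kappen [4] from an approximate model of jumps between minima. The closest rigorous work is that of Azizian, Iutzeler, Malick and Mertikopoulos [5,6] on stochastic gradient descent with a constant step. They show that it concentrates on a ground state which need not minimize the objective. In general that state is described by minimizing sums of quasi-potentials over spanning trees. Their noise is assumed smooth and nondegenerate, whereas here a unit lying in a gap may receive no input at all. To our knowledge, the quasi-potential, the selected state and the critical constant have not been computed before for competitive learning with many units.

Several of our tools are borrowed. Exponential test functions and time-reversed paths come from Freidlin–Wentzell theory [7], and the link between barriers and critical cooling is that of Hajek [8]. The flow in Section 2.3 is a variant of the quantization gradient flow of [9]. The comparison argument in Section 3 is a pathwise counterpart of the cooperative structure used in [10].

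## 2. A LARGE DEVIATION THEOREM

### 2.1. Notation and Results

Let the inputs $\xi(1),\xi(2),\dots$ be independent with density $f$. For $y_1\le\dots\le y_N$, define the Voronoi cells
$$\Pi_i(y)=\Big[\tfrac{y_{i-1}+y_i}2,\tfrac{y_i+y_{i+1}}2\Big),\qquad y_0=-\infty,\quad y_{N+1}=+\infty .$$
The algorithm is
$$w_i(n+1)=w_i(n)+\eta(n)\,\mathbf 1\{\xi(n+1)\in\Pi_i(w(n))\}\,\big(\xi(n+1)-w_i(n)\big).\tag{1}$$
It preserves the order of the weights. We write $\mu_n=N^{-1}\sum_i\delta_{w_i(n)}$, and $\operatorname{dist}$ for the Lévy distance.

**DEFINITION 1.** *The VLRPs $\eta(n)\in(0,1)$ are slow if they are nonincreasing, tend to zero, and satisfy $\eta(2n)/\eta(n)\to1$.*

Slow VLRPs satisfy $n\eta(n)\to\infty$. Throughout this section, $f$ is positive and $C^2$ on $I=[a,b]$. Let $\nu$ be the probability on $I$ with density proportional to $f^{1/3}$, and let $H(\rho|\nu)$ denote relative entropy.

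**THEOREM 2.** *Suppose that the inputs and the initial weights lie in $I$, and that the VLRPs are slow. For every probability $\rho$ on $I$,*
$$\lim_{\delta\to0}\ \lim_{N\to\infty}\ \lim_{n\to\infty}\ \frac{\eta(n)}N\log\mathbb P\big(\operatorname{dist}(\mu_n,\rho)<\delta\big)=-6H(\rho|\nu),$$
*where the two inner limits may be read as upper limits or as lower limits.*

For later use we allow $f$ to have mass outside $I$. An *$m$-chain on $I$* is the algorithm (1) with $m$ units, in which inputs outside $I$ are ignored. Unless stated otherwise, its units start in $I$.

We fix a large $n$, write $\eta=\eta(n)$, and consider only times $t\in[n/2,n]$. Thus $\eta(t)=(1+o(1))\eta$. Probability estimates are asserted for all sufficiently large $n$, with the number of units fixed. The constants $c,C>0$ never depend on the number of units or on $n$. We omit the rounding of step counts such as $T/\eta$.

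Let $F$ be the distribution function of $\nu$. For a state $y$ of the $m$-chain, put $z_i=F(y_i)$ and
$$u_0=z_1,\qquad u_i=\tfrac12(z_{i+1}-z_i)\quad(0<i<m),\qquad u_m=1-z_m .$$
We write $\sum'\Phi(u)=\sum_{i=1}^m(\Phi(u_{i-1})+\Phi(u_i))$. Then
$$\sum\nolimits'u=1,\qquad \frac{\partial}{\partial z_i}\sum\nolimits'\Phi(u)=\Phi'(u_{i-1})-\Phi'(u_i).\tag{2}$$

To unit $i$ we attach $\alpha_i=u_{i-1}$, $\beta_i=u_i$, $\sigma_i=\alpha_i+\beta_i$, $A_i=f(y_i)/F'(y_i)$, and the coordinate $s=F'(y_i)(x-y_i)$. The index is often dropped. An input $x\in\Pi_i\cap I$ changes $z_i$ by $\eta(s+o(1))$.

Put $\omega=f'/(fF')$, evaluated at $y_i$, so that $F''=\omega F'^2/3$. On $\Pi_i\cap I$, the measure $f\,dx$ becomes $A(1+\omega s+O(s^2))\,ds$ on an interval $[-\tilde\alpha,\tilde\beta]$. Here $\tilde\alpha\asymp\alpha$ and $\tilde\alpha=\alpha+O(\alpha^2)$, and likewise for $\beta$. For $1<i<m$, Taylor's formula gives more precisely
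$$\alpha=\tilde\alpha-\omega\tilde\alpha^2/3+O(\alpha^3),\qquad \beta=\tilde\beta+\omega\tilde\beta^2/3+O(\beta^3).$$
Hence the drift is
$$\bar v_i:=\int_{\Pi_i\cap I}sf\,dx=v_i+O(e_i),\qquad v_i:=\tfrac12A_i(\beta_i^2-\alpha_i^2),\tag{3}$$
where $e_i=\sigma_i^4$ for $1<i<m$, and $e_i=\sigma_i^3$ for $i=1,m$. Since $\sum\sigma_i=1$, for $0<x\le1$ we have
$$\sum_{i:\ \sigma_i\le x}e_i^2/\sigma_i^3\le3x^3.\tag{4}$$

Finally, if $\mathcal J$ is a finite partition of $I$ into intervals of positive length, put $H_{\mathcal J}(\mu)=\sum_{J\in\mathcal J}\mu(J)\log(\mu(J)/\nu(J))$. We write $H_{\mathcal J}(y)$ for its value at the empirical measure of $y$.

### 2.2. The Upper Bound

The constant 6 comes from the following inequality.

**LEMMA 3.** *If $\alpha,\beta>0$ and $p^0=3(1/\beta-1/\alpha)$, then $\int_{-\alpha}^\beta(e^{p^0s}-1)\,ds\le0$.*

PROOF. We may assume $\alpha>\beta$. Put $t=(\alpha-\beta)/(\alpha+\beta)$, $x=6t/(1-t^2)$ and $S=\sqrt{9+x^2}$. The average of $e^{p^0s}$ is $e^{-tx}\sinh x/x$, and $tx=S-3$. After taking logarithms and differentiating, it suffices to show that $L:=\coth x-1/x$ is at most $R:=x/S$. We have
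$$L'+L^2+\frac{2L}x=1,\qquad R'+R^2+\frac{2R}x=1+\frac{(2S-3)(S-3)}{S^3}\ge1 .$$
So $x^2(R-L)\exp\int_0^x(R+L)$ is nondecreasing, and it vanishes at $0$. ∎

This suggests the potential $V^0=-3\sum'\log(2mu)$, which we have to truncate. For $0<u_-<u_+$, let $\phi$ be the $C^1$ convex function that equals $-3\log u$ on $[u_-,u_+]$ and is affine on either side. Put
$$V=\sum\nolimits'\phi(u)-6m\log(2m)\le V^0 .$$

**LEMMA 4.** *Fix $0<\epsilon\le1/2$ and put $W=(1-\epsilon)V$. There is $u_+>0$ such that the following hold for all large $m$ and all $u_-\le m^{-2}$, with $C$ independent of $u_-$.*

(a) *For each fixed partition, $V(y)\ge6mH_{\mathcal J}(y)-C\log m$.*

(b) *For some $h>0$, depending on $m$ and $u_-$, the $m$-chain satisfies*
$$\mathbb E\big[e^{W(y(t+1))/\eta}\mid y(t)\big]\le(1-h)e^{W(y(t))/\eta}+e^{C/\eta}.$$

PROOF. (a) Suppose that $J$ contains $k+1\ge2$ units. The $2k$ half-gaps between them have total length at most $\nu(J)$. Since $\phi$ is convex and decreasing, they contribute at least
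$$2k\,\phi\big(\nu(J)/2k\big)\ge6k\log\big(2k/\nu(J)\big)-C .$$
At most $2|\mathcal J|$ terms remain, each at least $\phi(1)$. Summing over $J$ gives (a).

(b) Let $\hat u$ be the point of $[u_-,u_+]$ nearest to $u$, and let $M=\max_k\hat u_k$. By (2), $p_i:=\partial W/\partial z_i=3(1-\epsilon)(1/\hat\beta_i-1/\hat\alpha_i)$. Uniformly on the compact state space, the conditional expectation equals $e^{W/\eta}(1+\mathcal H+o(1))$, where
$$\mathcal H=\sum_i h_i,\qquad h_i=\int_{\Pi_i\cap I}(e^{p_is}-1)f\,dx .$$
Since $\mathcal H$ is continuous, it suffices to show that $\mathcal H\ge0$ implies $V\le C$.

Consider a unit with $p\ne0$. By symmetry take $p>0$. Then $\alpha\ge\hat\alpha>\hat\beta\ge\beta$, and
$$(\hat\alpha-\hat\beta)/\hat\alpha^2\le p\le(1-\epsilon)p^0,\qquad p\beta\le3 .$$
It follows that $h_i\le Cp\beta^2-c\min(p\alpha^2,\alpha)$. So there is $R$, depending only on $f$, such that $\alpha>R\beta$ implies
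$$h_i\le-c\min(p\alpha^2,\alpha)\le-c(\hat\alpha-\hat\beta)^2/M .$$

Suppose instead that $\alpha\le R\beta$. Then $\sigma\le(R+1)M\le(R+1)u_+$. The function $\chi(x)=e^x-1-x$ satisfies $x\chi'(x)\ge(1+c)\chi(x)$ for $|x|\le3R$. Hence $\chi(tx)\le t^{1+c}\chi(x)$ there, for $0\le t\le1$. Taking $t=p/p^0$ and using Lemma 3,
$$\int_{-\alpha}^\beta\chi(ps)\,ds\le(1-\epsilon)^c\,p\,(\alpha^2-\beta^2)/2 .$$
The integral of $\chi(ps)f$ over the cell is $A(1+O(\sigma))$ times the left side. Also $\alpha^2-\beta^2\ge cp\sigma^3$. For small $u_+$, (3) therefore gives
$$h_i\le-cp^2\sigma^3+Cpe_i\le-c(\hat\alpha-\hat\beta)^2/M+Ce_i^2/\sigma^3 .$$

Adding the two cases and using (4), we obtain
$$\mathcal H\le-\frac cM\sum_i(\hat u_i-\hat u_{i-1})^2+CM^3,$$
with constants that are uniform for small $u_+$.

Let $\mathcal H\ge0$. By Cauchy–Schwarz, $|\hat u_k-\hat u_l|\le CM^2|k-l|^{1/2}$. Thus, for small $u_+$, every index $k$ within distance $8/M$ of a maximizing index satisfies
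$$\hat u_k\ge M(1-CM^{1/2})\ge M/2 .$$
Since $\sum_k\hat u_k\le2$, this forces $m<8/M$, and the bound then holds for all $k$. Consequently no $u_k$ is truncated, and $2mu_k=1+O(m^{-1/2})$. Therefore $V=3\sum'(2mu-1-\log 2mu)\le C$. ∎

By iterating (b), we find $T$, depending on $m$, such that
$$\mathbb E\,e^{W/\eta}\le e^{C/\eta}\tag{5}$$
from any initial state, once at least $T/\eta$ steps have been made. Now combine (5) with (a), noting that $H_{\mathcal J}$ is bounded. For every $\epsilon>0$, every fixed $\mathcal J$ and all large $m$, at such times we have
$$\mathbb P\big(H_{\mathcal J}(y(t))\ge x\big)\le e^{-(6x-\epsilon)m/\eta},\qquad x\ge0.\tag{6}$$

### 2.3. The Lower Bound

We shall force the chain to follow the flow $\dot z_i=v_i$ backwards. The next lemma shows that neighboring gaps become nearly equal before the flow has moved an appreciable fraction of the units.

**LEMMA 5.** *Let $\dot z_i=v_i$, with all $u_k\ge c/m$ at time $0$, and let $M(t)=\max_ku_k(t)$. Then $\min_ku_k$ is nondecreasing and $M$ is nonincreasing. There is $t_1\le2m^{11/4}$ such that*
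$$\|z(t_1)-z(0)\|_2^2+\int_0^{t_1}M^3dt\le Cm^{11/12},\tag{7}$$
$$\max_i|v_i|\le Cm^{-9/4},\qquad M\le Cm^{-7/8}\qquad\text{for }t\ge t_1.\tag{8}$$
*At time $t_2=m^{25/8}$, all $|u_k-1/(2m)|\le e^{-cm^{1/8}}$.*

PROOF. Set $v_0=v_{m+1}=0$. Then $\dot u_k$ equals $v_{k+1}-v_k$ multiplied by $1/2$ or $1$. The first assertion follows from the maximum principle.

Put $D=\sum'u^3$ and $E=\sum v_i^2/A_i$. We have $M^3\le D\le M^2$, and $\dot D=-6E$ by (2). If $D>64/m^2$, then $M>8/m$, so some $u_k\le M/2$ lies within $4/M$ indices of a maximum. Cauchy–Schwarz then gives $E\ge cM^5\ge cD^{5/2}$. Hence
$$D(t)\le C\max(t^{-2/3},m^{-2}).$$
In particular, $\int_t^{2t}\sqrt E\le\sqrt{tD(t)}\le Ct^{1/6}$ for $1\le t\le m^3$. Summing over dyadic intervals, we get (7) for every $t_1\le2m^{11/4}$.

Let $B=\sum_k(v_{k+1}-v_k)^2$. Summation by parts gives
$$\dot E\le C\|v\|_\infty E-2\sum_ku_k\dot u_k(v_{k+1}-v_k).$$
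Since $\|v\|_\infty^2\le2\|v\|_2B^{1/2}$, it follows that
$$\dot E\le CE^{5/4}B^{1/4}-cB/m\le Cm^{1/3}E^{5/3}.$$
Thus $E^{1/3}+Cm^{1/3}D$ is nonincreasing for a suitable $C$.

Put $t_0=m^{11/4}$, so that $D(t_0)\le Cm^{-11/6}$. Choose $t_1\in[t_0,2t_0]$ with $E(t_1)\le D(t_0)/t_0\le Cm^{-55/12}$. Then $E\le Cm^{-9/2}$ from $t_1$ on. This gives (8), because $M^2\le(2m)^{-2}+C\sqrt{mE}$.

Finally, $G=\sum'(u-1/(2m))^2$ satisfies
$$\dot G=-\sum A_i\sigma_i(\alpha_i-\beta_i)^2\le-cm^{-3}G,$$
which gives the last assertion. ∎

Call $\rho$ a *step measure* if $d\rho/d\nu$ is constant, possibly zero, on each member of some partition $\mathcal J$. Let $y^\rho_i$ be its quantile of order $(i-\frac12)/m$.

**LEMMA 6.** *Let $\rho$ be a step measure and $\epsilon>0$. For each large $m$ there is $T$ with the following property. From any initial state, after any number of steps exceeding $T/\eta$, the $m$-chain lies in a given neighborhood of $y^\rho$ with probability at least $e^{-(6H(\rho|\nu)+\epsilon)m/\eta}$.*

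PROOF. *Change of measure.* A *control* is a function $g(t,x)$ on a finite time interval that is bounded, bounded away from zero, equal to $1$ off $I$, and piecewise continuous in $t$ as an element of $L^1(f\,dx)$. Put $\bar g=\int gf\,dx$. The associated equation, cost and duration are
$$\dot z_i=\int_{\Pi_i\cap I}s\,gf\,dx,\qquad \mathcal C=\iint(g\log g-g+1)f\,dx\,dt,\qquad T'=\int\bar g\,dt .$$

Let $Q$ be the law under which the $T'/\eta$ inputs are independent, the $k$th having density $g(t,\cdot)f/\bar g(t)$, where $\int_0^t\bar g=k\eta$. The vector field is Lipschitz in the state. By the inequalities of Doob and Gronwall, the chain under $Q$ converges in probability to the time-changed solution, uniformly in its initial state.

Since $\bar g\log\bar g\ge\bar g-1$, we have $H(Q|\mathbb P)\le(\mathcal C+o(1))/\eta$. Also $\mathbb P(G)\ge\exp(-(H(Q|\mathbb P)+1)/Q(G))$ for every event $G$. Suppose that the control steers $y$ to $y^\rho$. Then, from all states close enough to $y$, the chain ends in the given neighborhood with probability at least $e^{-(\mathcal C+o(1))/\eta}$.

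By (5) with $\epsilon=1/2$, the chain lies in $\{V\le C\}$ with probability tending to one after an initial period of $O(1/\eta)$ steps. The function $V$ is the sum of the nonnegative differences between $\phi$ and its tangent at $1/(2m)$. So $c/m\le u_k\le C/m$ on this compact set. By a finite covering, it suffices to steer each of its points to $y^\rho$, with a common duration and at cost at most $6mH(\rho|\nu)+o(m)$. In the rest of the proof, $o(\cdot)$ refers to $m\to\infty$.

*The path.* First follow the flow of Lemma 5 for time $t_2$. Next move along a segment, in unit time, to the position at time $t_2$ of the flow started at $y^\rho$. Finally follow this second flow backwards.

Except on the part $[0,t_1]$ of the second flow, use
$$g=1+q_i(s-\bar s_i)\quad\text{on }\Pi_i\cap I,$$
where $\bar s_i$ is the conditional mean of $s$ and $q_i$ produces the required velocity. Then $\bar g=1$, so the total duration does not depend on the starting point. We have $\int_{\Pi_i\cap I}(s-\bar s_i)^2f\,dx=(1+O(\sigma_i))A_i\sigma_i^3/12$. By (3) and Lemma 5, $\sigma_i=o(1)$ and $|\dot z_i-\bar v_i|=o(\sigma_i^2)$ uniformly on these parts. Thus $g=1+o(1)$, and the cost per unit time is
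$$(6+o(1))\sum_i\frac{(\dot z_i-\bar v_i)^2}{A_i\sigma_i^3}.\tag{9}$$
By (4), the first flow costs $O(m^{-3}t_2)=o(m)$. The segment costs $o(1)$.

*The regular part of the reversed flow.* Along the flow,
$$-\dot V^0=\sum_i\Delta_i,\qquad \Delta_i=\frac{3A_i\sigma_i(\alpha_i-\beta_i)^2}{2\alpha_i\beta_i}\ge\frac{24v_i^2}{A_i\sigma_i^3}.$$
Moreover $V^0\ge0$, and direct calculation gives $V^0(y^\rho)=6mH(\rho|\nu)+O(\log m)$. By (4) and (8),
$$\int_{t_1}^{t_2}\sum_i e_i^2/\sigma_i^3\,dt\le Cm^{1/2}.$$
Insert $\dot z_i=-v_i$ in (9) and apply Cauchy–Schwarz. Reversing the part $[t_1,t_2]$ costs at most $6mH(\rho|\nu)+o(m)$.

*The remaining part.* On $[0,t_1]$, take $g=1+\zeta_i$, with $\zeta_i\ge0$, on the half of the cell toward which the velocity must be corrected. Take $g=1$ on the other half. Put $\Gamma=|v_i+\bar v_i|$ and suppose, by symmetry, that $\beta\le\alpha$. A half-cell of length comparable to $u$ requires $\zeta_i\le C\Gamma/u^2$, and its cost rate is at most
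$$Cu\,\zeta_i\log(1+\zeta_i)\le C(\Gamma/\beta)\log(1+C\Gamma/\beta^2).$$
If $\alpha\le2\beta$, this is at most $C\Delta_i+Ce_i^2/\sigma_i^3$. Otherwise $\Gamma\le C\alpha^2$ and $\Delta_i\ge c\alpha^2/\beta$, and since $\beta\ge c/m$ it is at most $C\Delta_i\log m$. By (4) and (7), this part costs at most
$$C\big(V^0(y^\rho)-V^0(y(t_1))\big)\log m+Cm^{11/12}.\tag{10}$$

By (7), at most $Cm^{35/36}$ of the $z_i$ move by more than $m^{-1/36}$. At most $Cm^{35/36}$ of them start within that distance of the image of an endpoint of $\mathcal J$. Hence $H_{\mathcal J}(y(t_1))\ge H(\rho|\nu)-Cm^{-1/36}\log m$. Lemma 4(a) now shows that (10) is $O(m^{35/36}\log^2m)=o(m)$. ∎

PROOF OF THEOREM 2. The entropy $H(\rho|\nu)$ is the supremum of $H_{\mathcal J}(\rho)$ over partitions whose interior endpoints are not atoms of $\rho$. Each such $H_{\mathcal J}$ is continuous at $\rho$, so (6) gives the upper bound. For a fine partition, the step measure with masses $\rho(J)$ is close to $\rho$ and has entropy at most $H(\rho|\nu)$. Lemma 6 gives the lower bound. ∎

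## 3. THE STATE SELECTED BY SLOW VLRPS

### 3.1. The General Case

Let $f$ be supported on $K\ge2$ intervals $I_j=[a_j,b_j]$, numbered from left to right, and be positive and $C^2$ on each. Assume that the gaps $d_j=a_{j+1}-b_j$ satisfy
$$0<d_j<\min(|I_j|,|I_{j+1}|).\tag{11}$$
Let $\nu_j$ be the probability on $I_j$ with density proportional to $f^{1/3}$. For $1\le j<K$, put
$$\lambda_j^+=-\log\nu_j[a_j,\,b_j-d_j],\qquad \lambda_{j+1}^-=-\log\nu_{j+1}[a_{j+1}+d_j,\,b_{j+1}].$$
Let $\theta$ be the unique probability vector satisfying
$$\theta_j\lambda_j^+=\theta_{j+1}\lambda_{j+1}^-,\qquad 1\le j<K,\tag{12}$$
and define
$$\mu_*=\sum_j\theta_j\nu_j,\qquad\gamma_j=6\theta_j\lambda_j^+,\qquad\gamma_*=\max_j\gamma_j .$$
None of these quantities changes when $f$ is multiplied by a different constant on each interval.

**THEOREM 7.** (a) *For every $\epsilon>0$, the following holds for all large $N$. If the VLRPs are slow and $\liminf_n\eta(n)\log n\ge\gamma_*N$, then for all initial weights in $[a_1,b_K]$,*
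$$\lim_{n\to\infty}\mathbb P\big(\operatorname{dist}(\mu_n,\mu_*)>\epsilon\big)=0 .$$

(b) *For $0<\gamma<\gamma_*$ there is $\epsilon>0$ such that the following holds for all large $N$. If $\eta(n)\log n\to\gamma N$ and the initial weights lie in $I_1$, then with positive probability $\operatorname{dist}(\mu_n,\mu_*)>\epsilon$ for every $n$.*

The proof uses three lemmas. We set $w_i=-\infty$ for $i\le0$. These fictitious units never win.

For $1\le j<K$, an integer $k<N$ is *held* at gap $j$ if $k\le0$, or if
$$w_k\le b_j\quad\text{and}\quad w_{k+1}\le a_{j+1}+d_j .$$
Let $S_j(t)$ be the largest integer held at time $t$. All smaller integers are held as well. Put $S_0=0$ and $S_K=N$. For $j\ge1$, units of index at most $S_j(t)$ win no input to the right of $b_j$, so they are still in $(-\infty,b_j]$ at time $t+1$.

**LEMMA 8.** (a) *If $y\le y'$ coordinatewise, this remains true after an update with a common input.*

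(b) *Suppose that $S_{j-1}(t)\ge k$ and $S_j(t)\ge k+m$. Let $Z$ be an $m$-chain on $I_j$ with the same inputs as $w$, whose units lie in $[b_{j-1},b_j]$, where $b_0=a_1$. If $w_{k+i}\le Z_i$ for $1\le i\le m$ at time $t$, the same holds at time $t+1$.*

PROOF. (a) Let $i$ and $i'$ be the winners for the input $x$. Then $i'\le i$, and the case $i'=i$ is clear. If $i'<i$, then $y_{i'}\le x\le y'_i$, so neither move violates the inequality.

(b) An input from an interval to the left of $I_j$ moves its winner toward a point not exceeding any $Z_i$. An input to the right of $I_j$ moves none of the $m$ units. An input in $I_j$ is not won by a unit of index at most $k$. If it is won by one of the $m$ units, apply (a). Otherwise it is at least $w_{k+m}$. The $m$ units taken alone would then move their last member to the right, and (a) again suffices. ∎

The next lemma shows that moving many units across a gap in a short time has a cost that is superlinear in their number.

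**LEMMA 9.** *Let $0<d<b-a$, and start an $r$-chain on $[a,b]$ with all its units at $a-d$. If $r$ is large, then for every $T$ the probability that its lowest unit moves within $T/\eta$ steps is at most $e^{-r\log r/\eta}$.*

PROOF. We modify the chain. Put $\tau_0=0$. At time $\tau_{k-1}$, lift the $k$th highest unit from $a-d$ to $a+d/2$, and let $\tau_k$ be the first time at which it is at least $a+d$. Between these times the highest $k$ units form a $k$-chain in $[a,b]$, and the others do not move. By Lemma 8(a), it suffices to bound $\mathbb P(\tau_{r-1}\le T/\eta)$.

Use Lemma 4 with $\epsilon=1/2$ and $u_-=r^{-2}$. Let $W_k$ be the value of $W$ for the $k$ active units at time $\tau_k$, and put
$$x_k=\mathbb E\big[e^{W_k/\eta};\ \tau_k\le T/\eta\big].$$
By Lemma 4(a), $W_k\ge ck$ for large $k$.

A lift creates three half-gaps that are bounded below, so it increases $\sum'\phi(u)$ by at most $C$. It increases the normalizing term $6k\log2k$ by at least $6\log k$. Thus $W\le W_k-3\log k+C$ just after the lift. Lemma 4(b) and optional stopping give
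$$x_{k+1}\le e^{(C-3\log k)/\eta}x_k+\frac T\eta e^{C/\eta}\,\mathbb P(\tau_k\le T/\eta)\le e^{-2\log k/\eta}x_k$$
for $k\ge k_0$, where $k_0$ is independent of $r$ and $T$.

Since $\phi\le6\log r+3$, we have $x_{k_0}\le e^{C\log r/\eta}$. Multiplying the inequalities gives $\mathbb P(\tau_{r-1}\le T/\eta)\le x_{r-1}\le e^{-r\log r/\eta}$ for large $r$. ∎

We can now settle the competition across one gap.

**LEMMA 10.** *Fix $\epsilon,B>0$ and $1\le j<K$, and let $N$ be large. Let $m,m'\in[\epsilon N,N]$ be integers with*
$$6\lambda_{j+1}^-m'\ge6\lambda_j^+m+5\epsilon N,\tag{13}$$
*and put $\tau(n)=\exp\big((6\lambda_j^+m+3\epsilon N)/\eta(n)\big)$. For large $n$ with $\tau(n)\le n/2$, the following holds with probability at least $1-e^{-BN/\eta(n)}$. For every integer $k$, if*
$$S_{j-1}\ge k-m\quad\text{and}\quad S_{j+1}\ge k+m'\quad\text{throughout }[n-\tau(n),n-1],\tag{14}$$
*then $S_j(n)\ge k-\epsilon N$.*

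PROOF. Choose an even integer $R>2B/\epsilon$ and put $r=\lfloor\epsilon N/R\rfloor$. We use blocks of $L=T/\eta$ steps, where $T$ is large and may depend on $N$.

*Three events.* Each of the following events depends only on the inputs.

A time $t$ is *leaky* if the $m'$-chain on $I_{j+1}$, started at time $t-L$ with all its units at $b_{j+1}$, has its second lowest unit above $a_{j+1}+d_j$ at time $t$. Apply (6) to the partition at that point. The probability of this event is at most $e^{-(6\lambda_{j+1}^-m'-\epsilon N)/\eta}$. A block $[t,t+L]$ is leaky if some time in $(t,t+L]$ is leaky.

A block is *flooded* if the $r$-chain on $I_{j+1}$, started at the beginning of the block with all its units at $b_j$, moves its lowest unit during the block. By Lemma 9, this has probability at most $e^{-r\log r/\eta}$.

Fix a small $\delta>0$ and a large constant $C_0$. A block is *favorable* if the following occur in succession.

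1. The $m$-chain on $I_j$, started at the beginning of the block with all its units at $b_j$, lies below $b_j-d_j-4\delta$ after $L-2C_0/\eta$ steps.
2. The next $C_0/\eta$ inputs lie in $[a_{j+1},a_{j+1}+\delta/2]$.
3. The last $C_0/\eta$ inputs lie in $[b_j-\delta,b_j-\delta/2]$.

For the first stage, use Lemma 6 with $\rho$ equal to $\nu_j$ conditioned on $[a_j,b_j-d_j-5\delta]$. The other two stages have probability at least $e^{-C/\eta}$. So a block is favorable with probability at least $e^{-(6\lambda_j^+m+\epsilon N)/\eta}$.

*Their effect on the algorithm.* Assume (14), and assume $k\ge0$ without loss. Let $X_q$ be the minimum of $k$ and the values of $S_j$ on block $q$, endpoints included. We claim:

(i) If block $q$ is not flooded, then $X_q\ge X_{q-1}-r$.

(ii) If block $q$ is not leaky, then $X_q\ge X_{q-1}$.

(iii) If block $q$ is favorable and blocks $q,q+1$ are not leaky, then $X_{q+1}\ge\min(k,X_{q-1}+1)$.

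Write $l=X_{q-1}$. For (i) we may assume $l>r$. Compare units $l-r+1,\dots,l$ with the $r$-chain. By Lemma 8(b) and induction on time, $w_{l-r+1}\le b_j$ throughout the block, so $l-r$ remains held.

For (ii), suppose that $S_j\ge l$ on $[t-L,t-1]$ and that $t$ is not leaky. Comparing units $l+1,\dots,l+m'$ with the $m'$-chain gives
$$w_{l+2}(t)\le a_{j+1}+d_j.\tag{15}$$
Since also $w_l(t)\le b_j$, we get $S_j(t)\ge l$. Induction on $t$ proves (ii).

For (iii) we may assume $l<k$. By the preceding argument, $l$ stays held and (15) holds during both blocks. Comparing units $l-m+1,\dots,l$ with the $m$-chain gives $w_l\le b_j-d_j-4\delta$ after the first stage.

In the second stage, unit $l+1$ wins whenever it is above the input interval, and its distance above that interval contracts by at least the factor $1-\eta$. For large $C_0$, the stage ends with $w_{l+1}\le a_{j+1}+\delta$ and with $w_l$ unchanged. The midpoint of these two units is then below $b_j-\delta$. In the same way, the third stage brings $w_{l+1}$ below $b_j$. By (15), $l+1$ is held throughout block $q+1$. This proves (iii).

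*Counting blocks.* An *epoch* consists of $\lceil e^{(6\lambda_j^+m+2\epsilon N)/\eta}\rceil$ consecutive pairs of blocks. Consider one initial block followed by $R$ epochs, ending at time $n$. Together they take fewer than $\tau(n)$ steps.

By (13), the expected number of leaky blocks in the epochs is at most $e^{-\epsilon N/\eta}$. Blocks of the same parity are leaky independently. So the probability of $R$ or more leaky blocks is at most $2e^{-R\epsilon N/(2\eta)}$.

The probability that some block is flooded is at most $\tau(n)e^{-r\log r/\eta}$. By Chernoff's inequality, the probability that some epoch has fewer than $N$ pairs beginning with a favorable block is at most $R\exp(-e^{\epsilon N/\eta}/8)$. Since $r\log r/N\to\infty$, the three bounds add up to at most $e^{-BN/\eta}$.

Outside these events, some epoch has no leaky block. By (ii) and (iii), $X=k$ at its end. Afterwards $X$ falls fewer than $R$ times, each time by at most $r$. Thus $S_j(n)\ge k-\epsilon N$. ∎

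PROOF OF THEOREM 7. Given positive numbers $\kappa_j$ with $\sum\kappa_j\theta_j\le1$, put
$$m_j=\lfloor\kappa_j\theta_jN\rfloor,\qquad k_j=m_1+\dots+m_j,\qquad k_0=0 .$$
We apply Lemma 10 with a small parameter $\epsilon'$ and with
$$h=\lceil\epsilon'N\rceil,\qquad m=m_j+2h,\qquad m'=m_{j+1}-2h .$$
By (12), condition (13) holds if $\kappa_j<\kappa_{j+1}$ and $\epsilon'$ is small enough. Also $\eta(t)\log\tau(t)\le(\kappa_j\gamma_j+C\epsilon')N$. Taking $k=k_j-x+2h$ for an integer $x\ge0$, the lemma gives, outside its exceptional event,
$$S_i\ge k_i-x\ \text{ for all }i\text{ on }[t-\tau(t),t-1]\quad\Longrightarrow\quad S_j(t)\ge k_j-x+h.\tag{16}$$

(a) Take $\kappa_j=1-(K-j)\delta$ with $\delta$ small, and take $B=\gamma_*$. For all gaps and all $t\in[n/2,n]$,
$$\tau(t)\le\bar\tau:=e^{(1-\delta/2)\gamma_*N/\eta(n)}\le n^{1-\delta/3}.$$
Put $q=\lceil1/\epsilon'\rceil$. By a union bound, with probability tending to one, (16) holds for all gaps and all $t\in[n-(q+1)\bar\tau,n]$.

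The hypothesis of (16) is trivial for $x=N$, and the bounds for $i=0,K$ hold for every $x\ge0$. Applying (16) at most $q$ times, we obtain $S_j\ge k_j$ for all $j$ on $[n-\bar\tau,n]$.

By Lemma 8(b), units $k_{j-1}+1,\dots,k_j$ are then dominated at time $n$ by an $m_j$-chain on $I_j$ started from $b_j$ at time $n-T/\eta$. Apply (6) with a fine partition. With probability tending to one, the empirical distribution function of that chain is within $\delta$ of that of $\nu_j$. Hence
$$\mu_n(-\infty,x]\ge\mu_*(-\infty,x]-(K+2)\delta\qquad\text{for all }x .$$
Reflecting the line preserves (12) and $\gamma_*$, and gives the corresponding upper bound. This proves (a).

(b) Choose $j_*$ with $\gamma_{j_*}=\gamma_*$. Put $\kappa_j=1+j\delta^2$ for $j\le j_*$, and $\kappa_j=1-(K+1-j)\delta$ for $j>j_*$. For small $\delta$, we have $\sum\kappa_j\theta_j\le1$ and $\kappa_{j_*+1}\gamma_*>\gamma$. We claim that, outside events whose probabilities are summable in $t$,
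$$S_i\ge k_i\ \text{ for all }i\text{ on }[t/2,t-1]\quad\Longrightarrow\quad S_j(t)\ge k_j\ \text{ for all }j.\tag{17}$$

If $\kappa_{j+1}\gamma_j>\gamma$, use the argument for (15) with $l=k_j$ and $m'=m_{j+1}$. It fails only if $t$ is leaky, which has probability at most $t^{-1-c}$.

Otherwise $j\ne j_*$, so $\kappa_j\gamma_j<\kappa_{j+1}\gamma_j\le\gamma$. Then $\tau(t)\le t/2$, and (16) applies with $x=0$ and $B=2\gamma$. This proves the claim.

Choose $n_0$ so that the exceptional probabilities for $t>n_0$ add up to less than $1/2$. Condition on the event, of positive probability, that the first $n_0$ inputs lie in $I_1$. Up to time $n_0$ all weights stay in $I_1$, and $S_j=N-1$ for $1\le j<K$.

In the auxiliary chains and events, replace the first $n_0$ inputs by independent inputs with density $f$. The events then keep their unconditioned probabilities. The implications (i)–(iii) and (15) remain valid, for two reasons. First, up to time $n_0$ every auxiliary chain on $I_{j+1}$ dominates all the weights, whatever its inputs. Second, the favorable event is used only when $X_{q-1}<k$, which forces block $q$ to begin after $n_0$.

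By (17) and induction, with conditional probability at least $1/2$ we have $S_{j_*}(t)\ge k_{j_*}$ for all $t$. For large $N$, this gives
$$\mu_t(-\infty,b_{j_*}]\ge\theta_1+\dots+\theta_{j_*}+\delta^2\theta_1/2 .$$
Since $\mu_*$ has no mass in the gap after $b_{j_*}$, (b) follows. ∎

We now compare the selected state with the global minimum of the distortion
$$\mathcal D(w)=\int\min_i|x-w_i|^2f(x)\,dx .$$
Zador's theorem [11, Theorem 6.2] states that $N^2\min\mathcal D\to\frac1{12}(\int f^{1/3})^3$ for every compactly supported density on the line. Put $\pi_j=\int_{I_j}f^{1/3}\big/\int f^{1/3}$.

**COROLLARY 11.** *For every $\epsilon>0$ and all large $N$, under the hypotheses of Theorem 7(a),*
$$\lim_{n\to\infty}\mathbb P\Big(\frac{\mathcal D(w(n))}{\min\mathcal D}\ge\sum_j\frac{\pi_j^3}{\theta_j^2}-\epsilon\Big)=1 .$$
*The sum is greater than one unless $\theta=\pi$.*

PROOF. The distortion on $I_j$ is determined by the units in $I_j$ and the nearest unit on each side. By Theorem 7(a), these number at most $(\theta_j+\epsilon')N$ with probability tending to one. Apply Zador's theorem to each interval and sum. The last assertion is Jensen's inequality. ∎

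REMARK 1. Some restriction like (11) is necessary. Suppose that $K=2$, that the gap is longer than both intervals, and that the units start in the intervals with at least one in each. Then no unit ever leaves its interval, whatever the VLRPs.

### 3.2. Examples

EXAMPLE 1. Let the inputs be uniform on each of $K$ intervals of length $\ell$, separated by gaps of length $d<\ell$. Let the intervals have arbitrary probabilities $p_1,\dots,p_K>0$. Then
$$\theta_j=\frac1K,\qquad\gamma_*=\frac6K\log\frac{\ell}{\ell-d}.$$
A very rare cluster receives the same share of the units as a dominant one, although $\pi_j$ is proportional to $p_j^{1/3}$. The factor in Corollary 11 is $K^2/(\sum_jp_j^{1/3})^3$, which tends to $K^2$ as $p_1\to1$.

EXAMPLE 2. Let the inputs be uniform on $[0,1]\cup[1+d,3+d]$, with $0<d<1$. Then $\pi_1=1/3$, while
$$\theta_1=\frac{\log(1-d/2)}{\log(1-d)+\log(1-d/2)} .$$
As $d\to1$, we have $\theta_1\to0$, and the factor in Corollary 11 tends to infinity. This holds even if the algorithm starts at a global minimum.

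## 4. CONCLUSIONS

In one-dimensional competitive learning, the learning rate acts as a temperature, as the model of [1] suggests. For many units, the corresponding energy is $6NH(\mu|\nu)$. On a single interval, its minimizer is the optimal point density. On several intervals, VLRPs at or above $\gamma_*N/\log n$ erase the initial allocation and produce the shares (12), which ignore the probabilities of the intervals. The constant $\gamma_*$ cannot be lowered. The global optimization property of the equation with additive Brownian noise therefore does not pass to the algorithm driven by its inputs alone.

In our results, $n$ tends to infinity before $N$, and the required size of $N$ depends on $f$, including the probabilities of the intervals. The proofs use the order of the line. The corresponding questions in higher dimension, and for the Kohonen algorithm with neighbors, are left open.
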